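# A One-Value Proof of Privacy for Federated Gradient Boosting Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

SimFL, due to Li, Wen and He, trains Gradient Boosting Decision Trees (GBDTs) across several parties by exchanging hash values, gradient sums and trees. Its main theorem says that infinitely many inputs are consistent with what a party sees, provided the number $L$ of hash functions is below the dimension $d$. We give a simpler proof: slightly raise the smallest value of one feature at one party, and no message changes. The proof uses no linear algebra and does not need $L<d$. It applies to every input, with probability one over the hash functions, and we show that the exceptional hash functions cannot be included even when $L<d$. We also show that the accompanying error bound for SimFL is false as stated, and prove a weaker substitute.

## 1 Introduction

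In horizontal federated learning, parties that hold different records with the same features train one model without pooling their data. Li, Wen and He (2020) proposed the SimFL framework for training GBDTs in this setting. They justify it in the privacy model of Du, Han and Chen (2004), which asks that a party's output leave infinitely many possibilities for the other inputs.

The only proof of this guarantee that we know is the original one. It replaces the hash constraints on a record by $L$ linear equations in $d$ unknowns, which have infinitely many solutions when $L<d$. It then observes that infinitely many records reach the same leaves, and so have the same gradients. Two issues remain.

*Joint constraints:* A substitute record must preserve the hash values and the gradients at once. Two infinite sets can meet in a single point, and Proposition 1 shows that these two sometimes do.

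*Dependence on the data:* The trees are treated as fixed. But a party takes its split values from its own records, so changing a record can change the trees that it broadcasts.

We replace both steps of that proof by one observation, which also settles both issues: *a party never splits at its smallest value of a feature, so it can move that value unnoticed.* The argument rests on two familiar principles. Tree partitions depend on the order of the feature values (Breiman et al. 1984), and a random offset keeps a given point off the jumps of a quantizer (see, e.g., Xu and Jacques 2018, Section 6.1). We invoke no result from either work.

The weakness of the privacy model is known. Li, Wen and He, following Du, Han and Chen, warn that the consistent inputs may all lie close together, and our proof uses exactly this freedom. Other studies show that locality-sensitive hashes can identify inputs from a finite domain (Fernandes, Kawamoto and Murakami 2020), and that boosted trees can leak features (Di Gennaro et al. 2025) and labels (Kuboyama 2027). The theorem does not exclude such attacks.

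## 2 Preliminaries

**Locality-Sensitive Hashing (LSH).** SimFL uses $L$ independent hash functions from the family of Datar et al. (2004):
$$\mathcal F_k(\mathbf x)=\Big\lfloor\frac{\mathbf a_k\cdot\mathbf x+b_k}{r}\Big\rfloor .$$
Here $r>0$ is fixed, $\mathbf a_k\in\mathbb R^d$ has independent $p$-stable (for example, Gaussian) entries, and the *offset* $b_k$ is independent and uniform on $[0,r)$.

**Gradient Boosting Decision Trees (GBDTs).** Trees are trained one after another (Chen and Guestrin 2016). Let $g_i,h_i$ be the first two derivatives of the loss at the current prediction for instance $i$. The next tree $f$ is chosen to reduce
$$\tilde{\mathcal L}=\sum_i\big[g_if(\mathbf x_i)+\tfrac12h_if(\mathbf x_i)^2\big]+\Omega(f),$$
where the regularizer $\Omega$ has parameters $\lambda,\gamma\ge0$. A leaf with gradient sums $G,H$ gets weight $-G/(H+\lambda)$ and has score $G^2/(2(H+\lambda))$. The *gain* of a split is the increase in total score, minus $\gamma$.

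As in Li, Wen and He's description, split values are feature values. The *candidate tests* at a node are the tests $x_k<\theta$ whose threshold $\theta$ is a value of feature $k$ at that node and which send at least one instance each way. In particular, the smallest value of a feature is not a threshold. The learner selects from this list by gain, with any fixed or random rule for ties.

## 3 Problem Statement

There are $M\ge2$ honest-but-curious parties. Party $P_m$ holds a set $I_m$ of $N_m\ge1$ instances $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, each with a global ID $i$. Write $I=\bigcup_mI_m$ and $N=|I|$.

**Definition 1 (Privacy Model; Du, Han and Chen 2004; Li, Wen and He 2020).** A protocol is *secure against $P_m$* if, with $I_m$ fixed, infinitely many choices of the other parties' inputs give $P_m$ the output that it actually obtained.

**Problem definition.** We must show that SimFL is secure against every party. We count as a party's output everything that it sees, including the hash functions, hash tables, gradient sums and trees. Security for any smaller notion of output follows.

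## 4 The SimFL Framework

We recall the two stages of the protocol.

### 4.1 The Preprocessing Stage

The parties broadcast the IDs and hash values of their instances. For each party $P_m$, every instance $i$ outside $I_m$ is matched to an instance $s_m(i)$ of $I_m$ that shares the most hash values with it. Ties are broken uniformly at random. For $i$ in $I_m$, put $s_m(i)=i$.

### 4.2 The Training Stage

The parties take turns, each building some number of trees. When $P_m$ builds a tree, every other party sends it, for each instance $q$ of $I_m$, the sums of $g_i$ and of $h_i$ over that party's instances with $s_m(i)=q$. Party $P_m$ adds these to the gradients of $q$, grows a tree on $I_m$, and broadcasts it. This procedure is Weighted Gradient Boosting (WGB), and its objective is
$$\tilde{\mathcal L}_w=\sum_i\big[g_if(\mathbf x_{s_m(i)})+\tfrac12h_if(\mathbf x_{s_m(i)})^2\big]+\Omega(f).$$

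## 5 Theoretical Analysis

### 5.1 Privacy Level Analysis

**Theorem 1.** *SimFL satisfies the privacy model for all $L$ and $d$, and in particular for $L<d$. Precisely, for every input, the following holds with probability one over the offsets. For each party $P_j$, there are infinitely many replacements for $I_j$ which, with the same hash functions and random choices, leave every message unchanged.*

Taking any $j\ne m$ gives security against $P_m$, even if all parties other than $P_j$ pool their knowledge. The proof is in Appendix A and uses none of the results below.

Li, Wen and He state their theorem without the words "with probability one". These words are necessary.

**Proposition 1.** *For $L=1$ and $d=2$, there are an input and a hash function for which the output of $P_1$ determines $I_2$.*

The example is in Appendix B. We add three remarks on the scope of Theorem 1.

*Exceptional offsets.* If the offsets are not counted as output, the conclusion holds for every run. Raising all offsets slightly changes no hash value and moves every argument of the floor function off the integers. The proof then applies.

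*Other values.* Suppose that ties in gain are broken by position in the sorted candidate list. Then the same argument moves any feature value that its owner never publishes as a threshold. The candidates keep their order, partitions and gains, and only unselected thresholds move.

*Other conventions.* For tests $x_k\le\theta$, lower the largest value instead. If the trees are regarded as given, as in the original proof, their thresholds may be arbitrary, since a small enough shift crosses none of them. We make no claim about retraining in variants of SimFL that publish other thresholds, such as midpoints.

### 5.2 The Error of Weighted Gradient Boosting

Li, Wen and He also bound the error $\varepsilon=|\tilde{\mathcal L}_w-\tilde{\mathcal L}|$ for a tree $f$ of depth $D$ built by $P_m$. Let $d_t$ be the largest $\ell_1$ distance between an instance and its match, and let $d_m>0$ be the $\ell_1$ diameter of the data. Let $g',h',f'$ be the maxima of $|g_i|,|h_i|,|f(\mathbf x_i)|$. Put
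$$n=N-N_m,\qquad \rho=1-(1-d_t/d_m)^D,\qquad B=2g'f'+\tfrac12h'f'^2 .$$
Their Theorem 2 assumes i.i.d. uniform features and split values drawn at random from the feature values. It asserts that, with probability at least $1-\delta$,
$$\varepsilon\le\Big(\rho n+\sqrt{\tfrac n2\ln\tfrac1\delta}\Big)B. \tag{1}$$
The argument applies Hoeffding's inequality to the events that an instance is separated from its match. These events all depend on one tree and need not be independent. The conclusion itself fails.

**Proposition 2.** *For $d=3$, $L=2$ and $D=1$, there are a labeling rule and a constant $\delta>0$ such that, under these assumptions, (1) fails with probability greater than $\delta$ for all large $n$.*

A weaker bound holds when thresholds are drawn from the feature distribution, which is the model used in the original argument. We follow that argument, with Markov's inequality in place of Hoeffding's.

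**Proposition 3.** *Let the data lie in $[0,1]^d$. Suppose each node independently draws a uniform feature and a uniform threshold in $[0,1]$. Then $\varepsilon\le\rho nB/\delta$ with probability at least $1-\delta$.*

The proofs are in Appendices C and D.

## 6 Conclusions

The privacy theorem for SimFL follows from moving a single feature value, and the number of hash functions plays no role in it. The theorem therefore gives no reason by itself to choose $L<d$. Justifying that choice requires a privacy model that measures how far apart the consistent inputs are.

## References

Breiman, L.; Friedman, J. H.; Olshen, R. A.; and Stone, C. J. 1984. *Classification and Regression Trees*. Wadsworth.

Chen, T., and Guestrin, C. 2016. XGBoost: A scalable tree boosting system. In *KDD*, 785–794.

Datar, M.; Immorlica, N.; Indyk, P.; and Mirrokni, V. S. 2004. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 253–262.

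Di Gennaro, M.; De Lucia, G.; Longari, S.; Zanero, S.; and Carminati, M. 2025. TimberStrike: Dataset reconstruction attack revealing privacy leakage in federated tree-based systems. arXiv:2506.07605.

Du, W.; Han, Y. S.; and Chen, S. 2004. Privacy-preserving multivariate statistical analysis: Linear regression and classification. In *SDM*, 222–233.

Fernandes, N.; Kawamoto, Y.; and Murakami, T. 2020. Locality sensitive hashing with extended differential privacy. arXiv:2010.09393.

Kuboyama, T. 2027. Share the model, share the labels: Gradient-boosted trees can reveal their training targets. arXiv:2612.50309.

Li, Q.; Wen, Z.; and He, B. 2020. Practical federated gradient boosting decision trees. In *AAAI*. arXiv:1911.04206.

Xu, C., and Jacques, L. 2018. Quantized compressive sensing with RIP matrices: The benefit of dithering. arXiv:1801.05870.

## Appendix A: Proof of Theorem 1

*Proof.* The offsets are uniform, so with probability one none of the $NL$ numbers $(\mathbf a_k\cdot\mathbf x_i+b_k)/r$ is an integer. Let $c$ be the smallest value of feature 1 in $I_j$. Wherever feature 1 equals $c$ in $I_j$, raise it to $c+\eta$. Take any $\eta>0$ so small that no hash value changes and $(c,c+\eta]$ contains no original value of feature 1 in $I$.

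Preprocessing is then unchanged. Training reads features only to list candidate tests and to evaluate them. The list for any given set of instances is unchanged, because the raised value is still the smallest in $I_j$ and so supplies no threshold. Every listed test, of any party, has the same outcome on every instance, because no threshold on feature 1 lies in $(c,c+\eta]$. By induction on the steps of the protocol, each of these infinitely many $\eta$ gives the same messages. ∎

## Appendix B: Proof of Proposition 1

*Proof.* Use the loss $\frac12(\hat y-y)^2$, initial prediction $0$, depth $2$, $\lambda=\gamma=0$, and $\mathcal F(\mathbf x)=\lfloor-x_1-x_2\rfloor$. Let
$$I_1=\{((0,1),0),\ ((1,0),0),\ ((1,1),1)\},\qquad I_2=\{((1,1),1)\},$$
and let $P_1$ build the first two trees. The instance of $P_2$ has hash value $-2$ and is matched to $(1,1)$. The first tree $f$ splits both features at $1$, with gains $1/6$ and $1/3$. It equals $1$ on $\{x_1\ge1,\ x_2\ge1\}$ and $0$ elsewhere. So $P_2$ sends the first-order gradients $-1$ and then $0$.

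Any input of $P_2$ with the same hash table is a single instance $(\mathbf v,y)$ with $v_1+v_2\le2$. The first gradient forces $y=1$. The second forces $f(\mathbf v)=1$, so $v_1,v_2\ge1$. Hence $\mathbf v=(1,1)$. ∎

## Appendix C: Proof of Proposition 2

*Proof.* Writing $\mathbf x_i'=\mathbf x_{s_m(i)}$, we have in general
$$\varepsilon=\Big|\sum_{i\notin I_m}\Big[g_i\big(f(\mathbf x_i')-f(\mathbf x_i)\big)+\tfrac12h_i\big(f(\mathbf x_i')^2-f(\mathbf x_i)^2\big)\Big]\Big|. \tag{2}$$

Give each of two parties $n$ independent uniform points of $[0,1]^3$. Set $y(\mathbf x)=1$ if $x_3\ge\frac12$ and $y(\mathbf x)=-1$ otherwise. Use Gaussian hash vectors, and the loss, initial prediction and $\lambda,\gamma$ of Appendix B. In the first round, $g_i=-y_i$ and $h_i=1$. Party $P_1$ splits on a uniformly random feature at a uniformly random local instance, and uses the WGB leaf weights. (Picking the smallest value has probability $1/n$ and does not affect the limits below.)

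With probability $1/3$ the split is on feature 3. Condition on this, on the instance that supplies the threshold $\theta\in(0,1)$, and on the hash functions. The law of $z=(\mathbf a_1,b_1,\mathbf a_2,b_2,\theta)$ does not depend on $n$. All limits below are in probability as $n\to\infty$.

The hash functions cut the cube into finitely many convex cells. With probability tending to one, each cell $C$ of positive volume contains an instance of $P_1$. Each instance of $P_2$ is then matched uniformly within its own cell. Let $A,A'$ be any of the slabs into which $x_3=\frac12$ and $x_3=\theta$ cut the cube. By the law of large numbers, the fraction of $I_1$ in $A$ tends to $\operatorname{vol}(A)$, and the fraction of instances of $P_2$ with $(\mathbf x_i,\mathbf x_i')\in A\times A'$ tends to
$$\sum_C\frac{\operatorname{vol}(A\cap C)\operatorname{vol}(A'\cap C)}{\operatorname{vol}(C)}.$$
This is continuous in $z$, even where a cell disappears, since each term is at most $\operatorname{vol}(C)$. The leaf weights, $B$ and $\varepsilon/n$ are continuous functions of these fractions, so their limits are also continuous in $z$.

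Next, $d_m\to3$. Two points of one cell satisfy $|\mathbf a_k\cdot(\mathbf x-\mathbf x')|<r$ for $k=1,2$. Hence, with $\mathbf e_k$ the coordinate vectors and with probability tending to one,
$$d_t\le1+\sum_{k=1}^2\Big(\frac1{10}+\Big\|\frac{\mathbf a_k}{10r}-\mathbf e_k\Big\|_1\Big).$$

Consider the point $z_0$ given by $\mathbf a_k=10r\mathbf e_k$, $b_k=0$ and $\theta=\frac12$. Its cells are columns parallel to the third axis. In the limit, the labels of an instance of $P_2$ and of its match are therefore independent fair signs. Each leaf has $H/n\to1$, while $-G/n$ tends to $\frac12$ in the upper leaf and $-\frac12$ in the lower one. Thus $f\to y/2$, which gives $B\to9/8$ and, by (2), $\varepsilon/n\to1/2$. But for every fixed $\delta$, the right side of (1) divided by $n$ is asymptotically at most
$$\frac{6/5}{3}\cdot\frac98=\frac9{20}<\frac12 .$$

By continuity, the strict gap persists on a neighborhood $U$ of $z_0$ that does not depend on $\delta$, and $\Pr(z\in U)>0$. By Fatou's lemma, the probability that (1) fails has lower limit at least $\Pr(z\in U)/3$. Any smaller $\delta>0$ proves the claim. ∎

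## Appendix D: Proof of Proposition 3

*Proof.* Condition on the data and the matching. Each node on the path of $\mathbf x_i$ uses a fresh test. This test separates $\mathbf x_i$ from $\mathbf x_i'$ with probability $\|\mathbf x_i-\mathbf x_i'\|_1/d$, which is at most $d_t/d_m$ because $d_m\le d$. So the number $K$ of matched pairs that end in different leaves has $\mathbb EK\le\rho n$. Such a pair contributes at most $B$ to (2), and every other pair contributes nothing. Hence $\varepsilon\le KB$, and Markov's inequality applied to $K$ completes the proof. ∎
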